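# On Binscatter Confidence Bands: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence bands turn a binned scatter plot into a tool for inference. Cattaneo, Crump, Farrell, and Feng (2019) proved their validity using empirical process theory for random partitions and a strong approximation. This paper gives a short, self-contained proof that needs neither. It covers quantile-spaced bins, any fixed polynomial degree, smoothness restrictions, derivatives, covariate adjustment, and estimated standard errors. The setting is the original one: random sampling from a semi-linear model with bounded conditional fourth moments, and a nonrandom number of bins $J$ large enough to make the bias negligible. The restriction $J^2\log^6(J)/n\to0$ is relaxed to $J^2\log^2(J)/n\to0$. Beyond basic probability and linear algebra, the only results quoted are the Dvoretzky–Kiefer–Wolfowitz inequality and textbook B-spline identities.

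Keywords: binned scatter plot, splines, uniform inference, robust bias correction, exchangeable pairs.

## 1 Introduction

A binscatter divides a sample at the empirical quantiles of a regressor and fits a polynomial in each bin. Cattaneo, Crump, Farrell, and Feng (2019, hereafter CCFF) supplied its econometric foundations. Their main inference result is that a simulated Gaussian critical value gives an asymptotically exact confidence band for the regression function or a derivative (their Theorem 3). It rests on an approximation to the distribution of the largest absolute $t$-statistic (their Lemma 2).

The result is delicate for three reasons. The bins are estimated from the same data as the fit. The errors have only four moments. Finally, the canonical number of bins, $J\asymp n^{1/3}$, is just beyond the reach of the classical Yurinskii coupling, which requires $J^3/n\to0$.

This paper proves both statements directly, under conditions implied by those of CCFF. The organizing observation is that the hypotheses make $J/\sqrt n$ small. This one quantity bounds the relative error in the bins, the relative error in the standard errors, and the departure of the score vector from normality. Each bound has a short proof. Our contribution is this argument; the individual devices have precedents, which we identify below. We do not revisit the integrated mean square error (IMSE) expansion of CCFF, because only the order of $J$ matters for coverage.

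Section 2 outlines the argument and discusses related work. Section 3 fixes the setup, Section 4 states the results, and Section 5 concludes. The supplemental appendix, which follows the references, contains all proofs.

## 2 Overview of Results

CCFF describe three components of their analysis: empirical process bounds over random partitions, a study of the linear map from piecewise polynomials to B-splines, and a strong approximation. The last builds on Chernozhukov, Chetverikov, and Kato (2014a,b) and on a conditional coupling of Cattaneo, Farrell, and Feng (2020). We replace this apparatus with three elementary steps.

### Simplification 1: Random Bins

The empirical distribution function has error of order $n^{-1/2}$, far below the probability $1/J$ of one bin. Consequently, on a single event, sample averages of polynomials are accurate on all intervals at once, however the intervals were chosen. We condition on a design in this event. The required facts about the spline basis are then deterministic.

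### Simplification 2: Gaussian Approximation

Up to small errors, the $t$-statistic at $x$ is $a(x)'S$. Here $a(x)$ is a unit vector, and $S$ is a standardized sum of independent vectors whose fourth moments add up to $O(J^2/n)$. After a little Gaussian noise is mixed in, the whole vector $S$ is close to standard normal in total variation. The proof uses a symmetry and the error bound for the trapezoid rule. It involves no truncation, coupling theorem, or smooth approximation of the maximum.

### Simplification 3: Suprema

Within one bin, $a(x)$ stays in a subspace of bounded dimension. Each Gaussian supremum we meet is therefore bounded by a maximum of $J$ chi variables. This replaces chaining, discretization, and Gaussian comparison inequalities. Anti-concentration follows from a translation of Gaussian measure.

### Related Work and Sources of Ideas

The published version of CCFF (Cattaneo, Crump, Farrell, and Feng, 2024) also argues conditionally on the design, through a strong approximation. It addresses further questions, and we do not claim to recover all of its results. Neumeyer, Rabe, and Trabs (2025) obtain bands for piecewise constant fits on nonrandom partitions by invoking Chernozhukov, Chetverikov, and Kato (2014a). Cattaneo, Masini, and Underwood (2026) improve Yurinskii's coupling by matching higher moments, which generally requires a non-Gaussian target when errors are skewed.

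Our Lemma SA-1 is a streamlined form of the exchangeable-pair symmetry argument of Fang and Koike (2020), and the idea is theirs. Bonis (2020) has a Wasserstein bound in terms of the same fourth-moment quantity, and Zhilova (2026) also bounds total variation after Gaussian convolution. Lemma SA-2(b) is a version of the anti-concentration inequality of Chernozhukov, Chetverikov, and Kato (2014b). Bounding the inverse of a banded matrix through polynomials in that matrix follows Demko, Moss, and Smith (1984). Huang (2003) studies spline regression conditionally on the design, using sup-norm stability to control bias. We prove what we need from each of these ideas.

## 3 Formalizing the Problem

The data $\mathbf D=\{(y_i,x_i,w_i):1\le i\le n\}$ satisfy
$$y_i=\mu(x_i)+w_i'\gamma+\epsilon_i,\qquad \mathbb E[\epsilon_i|x_i,w_i]=0,$$
where $w_i\in\mathbb R^d$ and $d$ is fixed. We call $\mathbf X=(x_1,\dots,x_n)$ the design.

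**Assumption 1.** *The observations are i.i.d. The support $\mathcal X$ of $x_i$ is a compact interval, on which the density $f$ and the variance $\sigma^2(x)=\mathbb E[\epsilon_i^2|x_i=x]$ are bounded and bounded away from zero. The moments $\mathbb E[\epsilon_i^4|x_i]$, $\mathbb E[\|w_i\|^4|x_i]$ and $\mathbb E[\epsilon_i^2|x_i,w_i]$ are bounded, and $\mathbb E[\mathbb V[w_i|x_i]]$ is positive definite. The function $\mu$ has $p+1$ continuous derivatives, where $p$ is the degree being fitted.*

As usual in this literature, we take the support in CCFF to be an interval. Their Assumption 1 then implies ours. We do not need continuity of $f$ or $\sigma^2$, or smoothness of $\mathbb E[w_i|x_i=x]$.

### 3.1 The Estimator

Let $\tau_0,\tau_J$ be the endpoints of $\mathcal X$, and let $\tau_j=x_{(\lfloor nj/J\rfloor)}$ for $0<j<J$. The bins are $\mathcal B_j=[\tau_{j-1},\tau_j)$, with the last one closed. Extending the outer bins to the endpoints defines the fit on all of $\mathcal X$ without otherwise changing it.

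Fix $0\le v,s\le p$. Consider the piecewise polynomials of degree at most $p$ on these bins whose derivatives of order below $s$ are continuous. Let $b(x)$ be their B-spline basis, which has dimension $K=(p+1)J-(J-1)s$. Regress $y_i$ on $b(x_i)$ and $w_i$, obtaining coefficients $(\hat\beta,\hat\gamma)$ and residuals $\hat\epsilon_i$. Set
$$\hat\mu^{(v)}(x)=b^{(v)}(x)'\hat\beta,\qquad \hat\Omega(x)=b^{(v)}(x)'\hat Q^{-1}\hat\Sigma\hat Q^{-1}b^{(v)}(x),$$
where $\hat Q=n^{-1}\sum_ib(x_i)b(x_i)'$ and $\hat\Sigma=n^{-1}\sum_ib(x_i)b(x_i)'\hat\epsilon_i^2$.

### 3.2 The Statistic and Its Simulated Counterpart

With $N$ standard normal in $\mathbb R^K$ and independent of $\mathbf D$, define
$$\hat T_p(x)=\frac{\hat\mu^{(v)}(x)-\mu^{(v)}(x)}{\sqrt{\hat\Omega(x)/n}},\qquad 
\hat Z_p(x)=\frac{b^{(v)}(x)'\hat Q^{-1}\hat\Sigma^{1/2}N}{\sqrt{\hat\Omega(x)}}.$$
The second formula is equation (5.1) of CCFF, with its misprinted normalization corrected so that the conditional variance is one. The proofs show that both processes are well defined with probability approaching one.

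The number of bins is a nonrandom sequence $J\ge2$ satisfying
$$\frac{J^2\log^2J}{n}\to0,\qquad nJ^{-2p-3}\log J\to0. \tag{3.1}$$
In particular, $J\to\infty$.

## 4 Inference with Binscatter

Let $\Psi(g)$ denote either $\sup_{x\in\mathcal X}|g(x)|$ (two-sided) or $\sup_{x\in\mathcal X}g(x)$ (one-sided). For $\alpha\in(0,1)$, the simulated critical value is
$$\mathfrak c=\inf\{c\ge0:\mathbb P[\Psi(\hat Z_p)\le c\,|\,\mathbf D]\ge1-\alpha\}.$$

### 4.1 Distributional Approximations and Bands

**Lemma 1** (Approximation Given the Design). *Let Assumption 1 and (3.1) hold. There are distribution functions $G_{\mathbf X}$, depending on the data only through $\mathbf X$, such that*
$$\sup_u\big|\mathbb P[\Psi(\hat T_p)\le u|\mathbf X]-G_{\mathbf X}(u)\big|+\sup_u\big|\mathbb P[\Psi(\hat Z_p)\le u|\mathbf D]-G_{\mathbf X}(u)\big|\to_{\mathbb P}0.$$
*For some constant $C$, the function $G_{\mathbf X}$ is $C\sqrt{\log J}$-Lipschitz with probability approaching one.*

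Lemma 1 is all that coverage requires. Lemma 2 of CCFF concerns the unconditional law of the statistic, and one further step recovers it.

**Lemma 2** (Unconditional Approximation). *Under Assumption 1 and (3.1),*
$$\sup_u\big|\mathbb P[\Psi(\hat T_p)\le u]-\mathbb P[\Psi(\hat Z_p)\le u|\mathbf D]\big|\to_{\mathbb P}0.$$

**Theorem 1** (Confidence Bands). *Under Assumption 1 and (3.1), with the two-sided critical value,*
$$\mathbb P\Big[|\hat\mu^{(v)}(x)-\mu^{(v)}(x)|\le\mathfrak c\sqrt{\hat\Omega(x)/n}\ \text{ for all }x\in\mathcal X\Big]\to1-\alpha.$$
*In particular, if $J\asymp n^{1/(2p+3)}$, $q\ge1$, and Assumption 1 holds at degree $p+q$, then the band computed at degree $p+q$ has limiting coverage $1-\alpha$.*

The last statement is the robust bias-corrected band in Theorem 3 of CCFF. Their $J_{\mathtt{IMSE}}$ is nonrandom, and it has this order when its bias and variance constants are bounded and bounded away from zero. Any other $J$ satisfying the rate conditions of their Lemma 2, at degree $p$ or $p+q$, satisfies (3.1) at degree $p+q$ and is also covered.

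### 4.2 Specification and Shape Tests

Let $m$ be a fixed bounded function, and let $\hat m$ satisfy $\sup_x|\hat m(x)-m(x)|=O_{\mathbb P}(n^{-1/2})$. Consider the test that rejects when
$$\Psi\Big((\hat\mu^{(v)}-\hat m)\big/\sqrt{\hat\Omega/n}\Big)>\mathfrak c.$$

**Theorem 2** (Hypothesis Testing). *Let Assumption 1 and (3.1) hold.*

*(a) If $\mu^{(v)}=m$, the two-sided rejection probability tends to $\alpha$.*

*(b) If $\mu^{(v)}\le m$, the one-sided rejection probability is at most $\alpha+o(1)$.*

*(c) If $\Psi(\mu^{(v)}-m)>0$ and $J^{1+2v}\log(J)/n\to0$, the rejection probability tends to one.*

Taking $\hat m$ to be the $v$-th derivative of a parametric fit, or zero, gives Theorems 4 and 5 of CCFF. There the fitted degree is $p+q$, with $J\asymp n^{1/(2p+3)}$ and $v\le p$, so the condition in (c) holds.

## 5 Conclusion

In the regime studied by CCFF, binscatter bands can be justified by second-moment calculations for least squares and two short lemmas about Gaussian measure. The argument relies on $J$ being small relative to $\sqrt n$, as it is at every rate $n^{1/(2p+3)}$. It does not address finer partitions or a data-dependent number of bins.

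---

# Supplemental Appendix

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The norm $\|\cdot\|_1$ is the $\ell_1$ norm of a vector or the largest absolute column sum of a matrix. Constants in $\lesssim$ and $\asymp$ depend only on $p$ and the data generating process.

## SA-1 Two Lemmas on Gaussian Measure

Notation in this section is local, and $N$ is standard normal in $\mathbb R^K$.

**Lemma SA-1** (Smoothed Central Limit Theorem). *Let $S=\sum_{i=1}^n\xi_i$ be a sum of independent centered vectors in $\mathbb R^K$, independent of $N$, with $\mathbb V[S]=I$ and $\kappa=\sum_i\mathbb E\|\xi_i\|^4<\infty$. For every $\delta\in(0,1)$ and Borel set $A$,*
$$\big|\mathbb P[\sqrt{1-\delta^2}\,S+\delta N\in A]-\mathbb P[N\in A]\big|\le5\sqrt\kappa/\delta.$$

*Proof.* Let $h_t(z)=\mathbb P[\sqrt t\,z+\sqrt{1-t}\,N\in A]$. We must bound the change in $\mathbb Eh_t(S)$ between $t=0$ and $t=1-\delta^2$. Fix $t\in(0,1)$ and put $\lambda=t/(1-t)$. Differentiating the Gaussian density gives
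$$2t\,\partial_th_t=z\cdot\nabla h_t-\Delta h_t.$$
For a symmetric matrix $M$ and a unit vector $\theta$, it also gives
$$|\operatorname{tr}(M\nabla^2h_t)|\le\lambda\,\mathbb E|N\cdot MN-\operatorname{tr}M|\le\sqrt2\lambda\|M\|_F,$$
$$|\partial_\theta^4h_t|\le\lambda^2\,\mathbb E|N_1^4-6N_1^2+3|\le5\lambda^2.$$

Let $(\xi_i^*)$ be an independent copy of $(\xi_i)$. Put $\zeta_i=\xi_i^*-\xi_i$ and $g_i(y)=h_t(S+y\zeta_i)$. The trapezoid rule, applied to $g_i''$ on $[0,1]$, says that
$$\Big|\frac{g_i''(0)+g_i''(1)}2-\big(g_i'(1)-g_i'(0)\big)\Big|\le\frac{\sup|g_i^{(4)}|}{12}\le\frac5{12}\lambda^2\|\zeta_i\|^4.$$
Exchanging $\xi_i$ and $\xi_i^*$ turns $g_i(y)$ into $g_i(1-y)$. Hence $\mathbb Eg_i'(1)=-\mathbb Eg_i'(0)$ and $\mathbb Eg_i''(1)=\mathbb Eg_i''(0)$. Since $\sum_i\mathbb E\|\zeta_i\|^4\le16\kappa$,
$$\Big|\sum_i\mathbb E[g_i''(0)+2g_i'(0)]\Big|\le7\lambda^2\kappa.$$
Now
$$\sum_i\mathbb Eg_i'(0)=-\mathbb E[S\cdot\nabla h_t(S)],\qquad \sum_ig_i''(0)=2\Delta h_t(S)+\operatorname{tr}(M\nabla^2h_t(S)),$$
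where $M=\sum_i\zeta_i\zeta_i^\top-2I$. This matrix has mean zero, and independence gives $\mathbb E\|M\|_F^2\le16\kappa$. Therefore
$$\Big|\frac d{dt}\mathbb Eh_t(S)\Big|\le\frac{3\lambda\sqrt\kappa+4\lambda^2\kappa}{2t}\le\frac{3\sqrt\kappa}{2(1-t)}+\frac{2\kappa}{(1-t)^2}.$$
The integral over $(0,1-\delta^2)$ is at most $3\sqrt\kappa\log(1/\delta)+2\kappa/\delta^2$. This is at most $5\sqrt\kappa/\delta$ when $\sqrt\kappa\le\delta$, and otherwise the claim is trivial. ∎

**Lemma SA-2** (Gaussian Suprema). *Let $\mathcal A\subset\mathbb R^K$ be nonempty and bounded.*

*(a) If $\mathcal A$ lies in a union of $J$ subspaces of dimension at most $m$, then*
$$\mathbb E\sup_{a\in\mathcal A}|a\cdot N|\le2\sqrt{m+\log J}\,\sup_{a\in\mathcal A}\|a\|.$$

*(b) If $\mathcal A$ consists of unit vectors, the distribution function of $M=\sup_{a\in\mathcal A}a\cdot N$ is Lipschitz with constant $\mathbb E|M|$.*

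*Proof.* (a) Let $P_j$ be the orthogonal projections on the subspaces, and let $Y=\max_j\|P_jN\|$. Then $|a\cdot N|\le\|a\|Y$. By Jensen's inequality,
$$\exp(\mathbb EY^2/4)\le\sum_j\mathbb E\exp(\|P_jN\|^2/4)\le J2^{m/2}.$$

(b) First let $\mathcal A=\{a_1,a_2,\dots\}$ be finite, and fix $u\in\mathbb R$ and $\eta>0$. Let $C_k$ be the set of $z$ for which $\max_la_l\cdot z$ exceeds $u$ and is first attained at $l=k$. Adding $\eta a_k$ to $z$ raises $a_k\cdot z$ by $\eta$, and raises every other $a_l\cdot z$ by at most $\eta$. Thus the sets $C_k+\eta a_k\subset C_k$ are disjoint, and the maximum exceeds $u+\eta$ on each. Changing variables in the Gaussian density,
$$\mathbb P[M>u+\eta]\ge\sum_k\mathbb P[N\in C_k+\eta a_k]=\mathbb E\big[e^{-\eta M-\eta^2/2}\mathbb 1(M>u)\big]\ge\mathbb P[M>u]-\eta\,\mathbb E|M|-\frac{\eta^2}2.$$
For general $\mathcal A$, pass to the limit along increasing finite subsets with dense union. The maxima increase to $M$ and are bounded in absolute value by $\|N\|$. Finally, subdividing $[u,u+\eta]$ into ever shorter pieces removes the quadratic term. ∎

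## SA-2 The Design

Put $L=\log J$ and $\delta=(J/(\sqrt nL))^{1/2}$. By (3.1),
$$\delta L=\frac{J}{\delta\sqrt n}\to0. \tag{SA.1}$$

### SA-2.1 Regular Designs

Call a design *regular* if its points are distinct and interior to $\mathcal X$, if $n^{-1}\sum_i\mathbb V[w_i|x_i]\succeq\frac12\mathbb E[\mathbb V[w_i|x_i]]$, and if
$$\sup_t\Big|\frac1n\sum_i\psi(x_i)\mathbb 1(x_i\le t)-\mathbb E[\psi(x_i)\mathbb 1(x_i\le t)]\Big|\le\frac\delta J,\qquad\psi\in\{1,\sigma^2\}. \tag{SA.2}$$

The Dvoretzky–Kiefer–Wolfowitz inequality states that $\mathbb P[\sup|F_n-F|>u]\le2e^{-2nu^2}$ for the empirical distribution function $F_n$ of an i.i.d. sample from any $F$ (Massart, 1990). So the supremum in (SA.2) has mean $O(n^{-1/2})$ when $\psi=1$. For $\psi=\sigma^2$, keep each $x_i$ independently with probability $\sigma^2(x_i)/\sup\sigma^2$, and otherwise move it to a fixed point to the right of $\mathcal X$. Applying the inequality to this sample and averaging given $\mathbf X$ yields the same bound. By (SA.1) and the law of large numbers, the design is regular with probability approaching one.

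For the rest of this section, fix a regular design with $n$ large, and let $F$ be the distribution function of $x_i$. Evaluating (SA.2) at the knots gives
$$|F(\tau_j)-j/J|\le\delta/J+1/n\le2\delta/J. \tag{SA.3}$$
Hence every bin has length $\asymp1/J$. Also, for any interval $I\subset\mathcal X$ and any polynomial $g$ of degree at most $2p$,
$$\Big|\frac Jn\sum_{x_i\in I}g(x_i)\psi(x_i)-J\int_Ig\psi f\Big|\lesssim\delta\sup_I|g|. \tag{SA.4}$$
Indeed, each of $\{g>u\}\cap I$ and $\{g<-u\}\cap I$ consists of at most $p+1$ intervals. Apply (SA.2) to them and integrate over $0<u<\sup_I|g|$.

### SA-2.2 The Basis

We use the following textbook facts (de Boor, 2001, Chapter IX). List the knots in order as $(t_k)$, repeating the endpoints $p+1$ times and the interior knots $p+1-s$ times.

- The B-splines $b_k$ are nonnegative and sum to one, and $b_k$ is supported on $[t_k,t_{k+p+1}]$.
- On each bin, $p+1$ consecutive B-splines are *active* (not identically zero). They form a basis there for the polynomials of degree at most $p$.
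- Marsden's identity holds: $(y-x)^p=\sum_kb_k(x)\prod_{l=1}^p(y-t_{k+l})$.
- We have $b_k=b_{k,p}$, where $b_{k,0}=\mathbb 1_{[t_k,t_{k+1})}$ and, omitting terms with zero denominator,
$$b_{k,m}(x)=\frac{x-t_k}{t_{k+m}-t_k}b_{k,m-1}(x)+\frac{t_{k+m+1}-x}{t_{k+m+1}-t_{k+1}}b_{k+1,m-1}(x).$$

Values at $\tau_J$ are left limits.

Fix $y\in\mathcal B_j$ and $m\le p$. Differentiating Marsden's identity $p-m$ times in $y$ shows that the polynomial $x\mapsto J^m(y-x)^m$ has bounded coefficients on the B-splines active on $\mathcal B_j$. All norms on polynomials of degree at most $p$ on $[0,1]$ are equivalent, so rescaling the bin gives
$$\sup_{\mathcal B_j}|\beta'b|\asymp\max_{k\text{ active on }\mathcal B_j}|\beta_k|,\qquad\|b^{(m)}(x)\|\asymp J^m\quad(0\le m\le p). \tag{SA.5}$$
The lower bound on $\|b^{(m)}(x)\|$ follows by differentiating the expansion of $J^m(y-x)^m$ exactly $m$ times in $x$.

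Let $B$ be the $n\times K$ matrix with rows $b(x_i)'$, and define
$$\Gamma=\sum_i\sigma^2(x_i)b(x_i)b(x_i)',\qquad\ell(x)=B(B'B)^{-1}b^{(v)}(x),\qquad\omega(x)^2=\sum_i\sigma^2(x_i)\ell_i(x)^2.$$

**Lemma SA-3** (Weights and Approximation). *Uniformly over regular designs and $x\in\mathcal X$:*

*(a) The eigenvalues of $(J/n)B'B$ and $(J/n)\Gamma$ are $\asymp1$.*

*(b) $\omega(x)\asymp\|\ell(x)\|\asymp J^v\sqrt{J/n}$ and $\|\ell(x)\|_1\lesssim J^v$.*

*(c) Some spline $g=\beta_*'b$ satisfies $|g^{(m)}(x)-\mu^{(m)}(x)|\lesssim J^{m-p-1}$ for all $m\le p$.*

*Proof.* (a) By (SA.4) and equivalence of norms,
$$\frac Jn\sum_{x_i\in\mathcal B_j}(\beta'b(x_i))^2\asymp\sup_{\mathcal B_j}(\beta'b)^2.$$
Sum over $j$, and use (SA.5) and $\sigma^2\asymp1$.

(b) The first claim follows from (a), (SA.5), and $\|\ell\|^2=b^{(v)\prime}(B'B)^{-1}b^{(v)}$. For the second, (a) provides constants $c>0$ and $\varrho<1$ such that $E=I-c(J/n)B'B$ has norm at most $\varrho$. The entries of $E$ vanish more than $p$ places from the diagonal. Each column of $E^m$ thus has at most $2mp+1$ nonzero entries, all bounded by $\varrho^m$. Hence
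$$\|(B'B)^{-1}\|_1=\frac{cJ}n\Big\|\sum_{m\ge0}E^m\Big\|_1\le\frac{cJ}n\sum_{m\ge0}(2mp+1)\varrho^m\lesssim\frac Jn.$$
Combine this with $\|B\|_1\lesssim n/J$ and $\|b^{(v)}(x)\|_1\lesssim J^v$.

(c) Let $P_z$ be the degree-$p$ Taylor polynomial of $\mu$ at $z$. Take $\beta_{*k}$ to be the $k$-th B-spline coefficient of $P_{t_k}$. If $x\in\mathcal B_j$ and $k$ is active there, Taylor's theorem gives $\sup_{\mathcal B_j}|P_{t_k}-P_x|\lesssim J^{-p-1}$. By (SA.5), the active coefficients of $g-P_x$ are $O(J^{-p-1})$. Differentiate $m$ times at $x$ and use (SA.5) again. ∎

## SA-3 Proof of Lemma 1

Condition on an arbitrary sequence of regular designs. Convergence along every such sequence is uniform over regular designs, so this suffices.

Define
$$u_i=\Gamma^{-1/2}b(x_i),\qquad S=\sum_iu_i\epsilon_i,\qquad a(x)=\frac{\Gamma^{1/2}(B'B)^{-1}b^{(v)}(x)}{\omega(x)}.$$
Then $\mathbb V[S]=I$, $\|a(x)\|=1$, and $\ell_i(x)=\omega(x)a(x)'u_i$. Lemma SA-3(a) gives
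$$\max_i\|u_i\|^2\lesssim J/n,\qquad\kappa:=\sum_i\mathbb E\|u_i\epsilon_i\|^4\lesssim J^2/n.$$

On each bin, $b^{(v)}(x)$ is supported on $p+1$ fixed coordinates, so $a(x)$ stays in a subspace of dimension $p+1$. Write $|z|_a=\sup_x|a(x)'z|$. Lemma SA-2(a) gives $\mathbb E|N|_a\lesssim\sqrt L$. Let $G_{\mathbf X}$ be the distribution function of $\Psi(a(\cdot)'N)$. It is $C\sqrt L$-Lipschitz by Lemma SA-2(b), applied to $\{a(x)\}$ or $\{\pm a(x)\}$.

**Step 1: Bias and covariates.** With $g$ from Lemma SA-3(c), write
$$y=B\beta_*+W\gamma+r+\epsilon,\qquad r_i=\mu(x_i)-g(x_i),$$
so that $\max_i|r_i|\lesssim J^{-p-1}$. Split $W=H+V$, where $H=\mathbb E[W|\mathbf X]$ has bounded entries and $V$ has independent centered rows. Let $\Pi$ be the orthogonal projection on the columns of $B$, and put $\tilde W=(I-\Pi)W$. Computing second moments,
$$\mathbb E\|\Pi V\|_F^2\lesssim\operatorname{tr}\Pi\lesssim J,\qquad\mathbb E\|H'(I-\Pi)V\|_F^2\lesssim n,\qquad\mathbb E\|V'V-\mathbb EV'V\|_F^2\lesssim n.$$
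It follows that $\tilde W'\tilde W=H'(I-\Pi)H+\mathbb EV'V+o_{\mathbb P}(n)$. By regularity, its smallest eigenvalue is $\gtrsim n$ with probability approaching one.

On that event, $\Lambda=(\tilde W'\tilde W)^{-1}\tilde W'$ satisfies $\|\Lambda\|_F^2=\operatorname{tr}(\tilde W'\tilde W)^{-1}\lesssim1/n$. Given $W$, the errors are independent and centered with bounded variances. Thus
$$\hat\gamma-\gamma=\Lambda(r+\epsilon)=O_{\mathbb P}(J^{-p-1}+n^{-1/2}).$$

The normal equations give $\hat\mu^{(v)}(x)=\ell(x)'(y-W\hat\gamma)$, and therefore
$$\hat\mu^{(v)}-\mu^{(v)}=\ell'\epsilon+(g^{(v)}-\mu^{(v)}+\ell'r)-\ell'W(\hat\gamma-\gamma).$$
The middle term is $O(J^{v-p-1})$ by Lemma SA-3. Since $\ell=\Pi\ell$ and $J^2\le n$, uniformly in $x$,
$$\|W'\ell\|\lesssim\|\ell\|_1+\|\ell\|\,\|\Pi V\|_F=O_{\mathbb P}(J^v).$$
Dividing by $\omega(x)\asymp J^v\sqrt{J/n}$, we obtain
$$\sup_x\Big|\frac{\hat\mu^{(v)}(x)-\mu^{(v)}(x)}{\omega(x)}-a(x)'S\Big|=O_{\mathbb P}(\rho),\qquad\rho=\sqrt{nJ^{-2p-3}}+J^{-1/2}. \tag{SA.6}$$

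**Step 2: Standard errors.** Let $R=(\sum_iu_iu_i'\hat\epsilon_i^2)^{1/2}$, so that
$$\hat\Omega(x)/n=\sum_i\ell_i(x)^2\hat\epsilon_i^2=\omega(x)^2\|Ra(x)\|^2. \tag{SA.7}$$
If $\Pi_+$ is the projection on the columns of $[B,W]$, then $\hat\epsilon-\epsilon=(I-\Pi_+)r-\Pi_+\epsilon$. Here $\|r\|^2\lesssim nJ^{-2p-2}=o(J)$ and $\mathbb E[\|\Pi_+\epsilon\|^2|W]\lesssim K+d$. So $\|\hat\epsilon-\epsilon\|=O_{\mathbb P}(\sqrt J)$. Independence also gives $\mathbb E\|\sum_iu_iu_i'\epsilon_i^2-I\|_F^2\le\kappa$.

For a unit vector $\theta$, the number $\|R\theta\|$ is the length of the vector $(\theta'u_i\hat\epsilon_i)_{i\le n}$. The triangle inequality and $|\sqrt z-1|\le|z-1|$ yield
$$\big|\|R\theta\|-1\big|\le\max_i\|u_i\|\,\|\hat\epsilon-\epsilon\|+\Big\|\sum_iu_iu_i'\epsilon_i^2-I\Big\|.$$
Taking $\theta$ to range over the eigenvectors of $R$,
$$\|R-I\|=O_{\mathbb P}(J/\sqrt n)=o_{\mathbb P}(\delta). \tag{SA.8}$$

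**Step 3: The statistic.** Let $S_\delta=\sqrt{1-\delta^2}\,S+\delta N$. By Lemma SA-1 and (SA.1), the total variation distance between the laws of $S_\delta$ and $N$ tends to zero. Hence $|S_\delta|_a=O_{\mathbb P}(\sqrt L)$, and solving for $S$ gives $|S|_a=O_{\mathbb P}(\sqrt L)$. Thus
$$|S-S_\delta|_a\le\delta^2|S|_a+\delta|N|_a=O_{\mathbb P}(\delta\sqrt L).$$
Together with (SA.6)–(SA.8), this shows
$$\sup_x|\hat T_p(x)-a(x)'S_\delta|=O_{\mathbb P}(\delta\sqrt L+\rho). \tag{SA.9}$$
By (3.1) and (SA.1), the left side is at most some nonrandom $\eta_n=o(L^{-1/2})$ with probability approaching one. Uniformly in $u$, therefore,
$$G_{\mathbf X}(u-\eta_n)-o(1)\le\mathbb P[\Psi(\hat T_p)\le u]\le G_{\mathbf X}(u+\eta_n)+o(1).$$
The Lipschitz bound on $G_{\mathbf X}$ gives the first approximation.

**Step 4: The simulated process.** Given $\mathbf D$, the centered Gaussian processes $\hat Z_p(x)$ and
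$$Z^*(x)=\frac{a(x)'RN}{\|Ra(x)\|}=\frac{a(x)'N+((R-I)a(x))'N}{\|Ra(x)\|}$$
have the same covariance, and hence the same law. The vectors $(R-I)a(x)$ lie in $J$ subspaces of dimension at most $p+1$. Lemma SA-2(a), applied given $\mathbf D$, and (SA.8) show that
$$\sup_x|Z^*(x)-a(x)'N|=O_{\mathbb P}(\delta\sqrt L)=o_{\mathbb P}(L^{-1/2}).$$
For a suitable nonrandom $\eta_n=o(L^{-1/2})$, it follows that
$$\sup_u\big|\mathbb P[\Psi(Z^*)\le u|\mathbf D]-G_{\mathbf X}(u)\big|\le C\sqrt L\,\eta_n+\mathbb P\big[\sup_x|Z^*(x)-a(x)'N|>\eta_n\,\big|\,\mathbf D\big]\to_{\mathbb P}0.$$
This is the second approximation. ∎

**Remark SA-1** (Pointwise Inference). The derivation of (SA.9) uses only $J^2\log^2(J)/n\to0$ and $nJ^{-2p-3}\to0$. Under these conditions its right side is $o_{\mathbb P}(1)$, so $\hat T_p(x)$ is asymptotically standard normal. This is Lemma 1 of CCFF. ⌟

## SA-4 Proofs of Theorems 1 and 2

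Let $\hat c$ be the $(1-\alpha)$-quantile of $\Psi(\hat Z_p)$ given $\mathbf D$. Then $\mathfrak c=\max(\hat c,0)$, and $\mathfrak c=\hat c$ in the two-sided case. We claim that
$$\mathbb P[\Psi(\hat T_p)\le\hat c+e_n]\to1-\alpha\qquad\text{whenever }e_n=o_{\mathbb P}(L^{-1/2}). \tag{SA.10}$$

Fix $0<\eta<\min(\alpha,1-\alpha)$. On regular designs, let $c_\pm$ be the $(1-\alpha\pm\eta)$-quantiles of the continuous function $G_{\mathbf X}$. With probability approaching one, $|e_n|\le\eta/\sqrt L$ and, by Lemma 1, $c_-\le\hat c\le c_+$. Up to $o(1)$, the probability in (SA.10) therefore lies between the two numbers $\mathbb P[\Psi(\hat T_p)\le c_\pm\pm\eta/\sqrt L]$. Because $c_\pm$ depend only on $\mathbf X$, Lemma 1 shows that both are $1-\alpha+O(\eta)+o(1)$. Letting $\eta\to0$ proves the claim.

**Theorem 1.** Take $e_n=0$ in (SA.10). If $J\asymp n^{1/(2p+3)}$, then
$$\frac{J^2L^2}n\lesssim n^{-1/3}\log^2n\to0,\qquad nJ^{-2(p+q)-3}L\asymp J^{-2q}L\to0,$$
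so (3.1) holds at degree $p+q$. ∎

**Theorem 2.** By (SA.7) and (SA.8), $\hat\Omega(x)\asymp J^{1+2v}$ uniformly in $x$, with probability approaching one. The test process thus equals
$$\hat T_p+\frac{\mu^{(v)}-m}{\sqrt{\hat\Omega/n}}+O_{\mathbb P}(J^{-1/2})$$
uniformly in $x$. Parts (a) and (b) follow from (SA.10). In part (c), at some fixed $x$ the middle term has the required sign and magnitude $\asymp\sqrt{n/J^{1+2v}}$, which dominates $\sqrt L$. Meanwhile $\sup_x|\hat T_p(x)|=O_{\mathbb P}(\sqrt L)$ by Step 3, and $\mathfrak c=O_{\mathbb P}(\sqrt L)$ because Markov's inequality gives $c_+\lesssim\sqrt L$. ∎

## SA-5 Proof of Lemma 2

It is enough to show that $\sup_u|G_{\mathbf X}(u)-G_{\tilde{\mathbf X}}(u)|\to0$ uniformly over pairs of regular designs. Indeed, averaging the first approximation in Lemma 1 over designs then gives $\sup_u|\mathbb P[\Psi(\hat T_p)\le u]-G_{\mathbf X}(u)|\to_{\mathbb P}0$, and the second approximation finishes the proof.

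Mark objects from the second design with a tilde. By (SA.3), $|\tau_j-\tilde\tau_j|\lesssim\delta/J$. Match each $x=\tau_{j-1}+\lambda(\tau_j-\tau_{j-1})\in\mathcal B_j$ to the point $\tilde x\in\tilde{\mathcal B}_j$ with the same relative position $\lambda$. This is a bijection of $\mathcal X$.

By the B-spline recurrence, the restriction of $b_k$ to $\mathcal B_j$ is a sum of at most $2^p$ products of $p$ factors $(x-\tau_{j_1})/(\tau_{j_2}-\tau_{j_3})$. The indices do not depend on the design, lie within $p+1$ of $j$, and satisfy $j_2\ne j_3$. Each factor is affine in $\lambda$, with bounded coefficients that change by $O(\delta)$ between the designs. The rescaled bin lengths $J(\tau_j-\tau_{j-1})\asymp1$ also change by $O(\delta)$. Consequently,
$$J^{-v}\|b^{(v)}(x)-\tilde b^{(v)}(\tilde x)\|\lesssim\delta.$$

A point $x\in\mathcal B_j\cap\tilde{\mathcal B}_j$ has relative positions in the two bins that differ by $O(\delta)$, so $\|b(x)-\tilde b(x)\|\lesssim\delta$ there. The rest of $\mathcal B_j\cup\tilde{\mathcal B}_j$ has length $O(\delta/J)$. Hence each integral $J\int b_kb_l\psi f$, for $\psi\in\{1,\sigma^2\}$, changes by $O(\delta)$. By (SA.4), so does every entry of $(J/n)B'B$ and $(J/n)\Gamma$. These matrices have bandwidth $p$, so they change by $O(\delta)$ in operator norm.

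Inversion and the square root are Lipschitz in operator norm on symmetric matrices with eigenvalues in a fixed compact subset of $(0,\infty)$, as their power series show. The vector $a(x)$ is the normalization of
$$\Big(\frac Jn\Gamma\Big)^{1/2}\Big(\frac JnB'B\Big)^{-1}J^{-v}b^{(v)}(x),$$
whose length is $\asymp1$. Therefore $\sup_x\|a(x)-\tilde a(\tilde x)\|\lesssim\delta$.

These differences lie in $J$ subspaces of dimension at most $2(p+1)$. Lemma SA-2(a) gives $\mathbb E\sup_x|(a(x)-\tilde a(\tilde x))'N|\lesssim\delta\sqrt L$. Markov's inequality at level $\sqrt\delta$, together with the Lipschitz bound on $G_{\mathbf X}$, now yields
$$\sup_u|G_{\mathbf X}(u)-G_{\tilde{\mathbf X}}(u)|\lesssim\sqrt{\delta L}\to0.\qquad∎$$
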